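# A SHORT PROOF OF THE ROBUSTNESS CERTIFICATES FOR COMBINATORIAL OPTIMIZATION SOLVERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Combinatorial optimization (CO) solvers can be certified as black boxes by randomized smoothing. A recent paper bounds the 1-Wasserstein distance between the smoothed cost distributions before and after a perturbation, for binomial and for Gaussian noise, and shows that the bounds are finite under moment conditions. Its proof consists of four separate arguments and imports a Lipschitz lemma for Gaussian smoothing. We derive both theorems at full strength from one lemma with a two-step proof. The first step is the classical Neyman–Pearson comparison, which takes one line. The second replaces all tail estimates by one exchange of integrals and Hölder's inequality. Each theorem then follows by computing a likelihood ratio. No result on randomized smoothing is assumed, and the finiteness statements become explicit bounds.

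## 1 INTRODUCTION

Combinatorial optimization (CO) asks for the cheapest feasible choice among discrete alternatives. Solvers for such problems, whether hand-designed or learned, can perform much worse after a small change to the instance [5; 9]. Testing a solver against particular attacks can reveal this weakness but cannot rule it out.

The recent paper [1] therefore certifies solvers by randomized smoothing (RS). It adds noise to the instance and studies the cumulative distribution function (CDF) of the cost that the solver attains. Its main result has two parts, Theorem 3.1 for binary perturbations and Theorem 3.2 for real-valued ones. Each part bounds the change in the smoothed CDF and asserts that the bound is finite.

These four assertions are proved there in four ways. The binary bound comes from solving linear programs by an exchange argument, and its finiteness from a further estimate on those programs. The Gaussian bound comes from a lemma quoted from [16], and its finiteness from Gaussian tail asymptotics and a three-piece splitting of the integral.

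We show that one argument suffices. A perturbation reweights the noise by a likelihood ratio $L$. The certificate depends on $L$ only through its quantile function, and it is at most a norm of the cost times twice the dual norm of $L-1$. The two moment conditions then have a common explanation: $L$ is bounded for binomial noise and has all moments for Gaussian noise. **This paper contributes the following:**

**1) One proof for both theorems:** We prove Theorems 3.1 and 3.2 of [1], with the same hypotheses and conclusions, from Lemma 3.3. Beyond calculus, the proof uses only Tonelli's theorem and the Hölder and triangle inequalities.

**2) Finiteness without tail estimates:** We dominate the certificate by the integral of a weight with mean zero. This is the main simplification, and it also gives explicit constants.

## 2 Preliminaries and Related Work

The closest work is [1], whose setting we adopt. The techniques that we borrow are credited in Appendix A.

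### 2.1 Randomized Smoothing

RS replaces a function $h$ with values in $[0,1]$ by its average over noisy copies of the input. The standard certificates bound this average at a perturbed input by the Neyman–Pearson lemma [10; 2; 7], by its Lagrangian form [4; 18], or by a Lipschitz estimate [13]. We use the Lagrangian form and prove what we need of it.

### 2.2 CO Problem Setting and Robustness Metric

An instance $Q_H$ has a perturbable part $H$ with $n\ge1$ entries. A possibly randomized solver $f_\theta$ attains a real cost on it, with CDF

$$F_H(r):=\Pr[c(f_\theta(Q_H),Q_H)\le r].\tag{1}$$

As is implicit in [1], $F_H(r)$ is defined for every $H$ and is measurable in $H$. Nothing else about the solver is used.

For a real random variable $X$ with CDF $F$, write $q_X(t)=F^{-1}(t):=\inf\{x:F(x)\ge t\}$ for $0<t<1$. This function is nondecreasing, and right-continuity of $F$ gives

$$q_X(t)\le r\iff t\le F(r).\tag{2}$$

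In particular, $q_X$ has the same distribution as $X$ under Lebesgue measure on $(0,1)$. Robustness is measured by

$$W_1(F_1,F_2):=\int_0^1|F_1^{-1}(t)-F_2^{-1}(t)|\,dt=\int_{\mathbb R}|F_1(r)-F_2(r)|\,dr.\tag{3}$$

The two integrals agree because, by Eq. 2, each is the area of the symmetric difference of the sets $\{(t,r)\in(0,1)\times\mathbb R:t\le F_i(r)\}$, $i=1,2$.

### 2.3 Perturbation Models and Smoothing Schemes

A *binary perturbation* sends $H\in\{0,1\}^n$ to $H\oplus\delta$, where $\delta\in\{0,1\}^n$ and $\oplus$ is XOR. It is paired with noise $z$ whose entries are independent Bernoulli$(\beta)$ variables, $0<\beta<1$.

A *tightness perturbation* sends $H\in\mathbb R^n$ to $H+\delta$, where $\delta\in\mathbb R^n$. It is paired with noise $z\sim\mathcal N(0,\sigma^2I_n)$, $\sigma>0$.

The smoothed CDFs in the two models are

$$G_H(r):=\mathbb E[F_{H\oplus z}(r)]\qquad\text{and}\qquad G_H(r):=\mathbb E[F_{H+z}(r)].\tag{4}$$

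In either model, $\pi$ is the mass function or density of $z$, and $Y_H$ is a random variable with CDF $G_H$.

## 3 Methodology

Sec. 3.1 states the two guarantees, and Sec. 3.2 states the lemma that yields both.

### 3.1 The Robustness Guarantees

For a random variable $L\ge0$ with $\mathbb EL=1$ and for $v\in[0,1]$, put

$$\underline T(v):=\int_0^v q_L(t)\,dt,\qquad \overline T(v):=\int_{1-v}^1q_L(t)\,dt,\qquad B_L(v):=\max\{v-\underline T(v),\ \overline T(v)-v\}.\tag{5}$$

**Theorem 3.1 (Binary Perturbation [1]).** *Let $H,\delta\in\{0,1\}^n$ and $m=\|\delta\|_0$. Let $B_{m,\beta}:=B_L$, where $L=(\beta/(1-\beta))^{m-2K}$ and $K\sim\mathrm{Binomial}(m,\beta)$. Then*

$$W_1(G_H,G_{H\oplus\delta})\le\int_{\mathbb R}B_{m,\beta}(G_H(r))\,dr.\tag{6}$$

*The right side is finite if $\mathbb E|Y_H|<\infty$.*

For the second model, let $\Phi$ and $\phi$ be the standard normal CDF and density. For $a\ge0$, put $B_a(0)=B_a(1)=0$ and

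$$B_a(v):=\max\{v-\Phi(\Phi^{-1}(v)-a),\ \Phi(\Phi^{-1}(v)+a)-v\},\qquad 0<v<1.\tag{7}$$

**Theorem 3.2 (Tightness Perturbation [1]).** *Let $H\in\mathbb R^n$ and $\eta\ge0$. Then*

$$\sup_{\|\delta\|_2\le\eta}W_1(G_H,G_{H+\delta})\le\int_{\mathbb R}B_{\eta/\sigma}(G_H(r))\,dr.\tag{8}$$

*The right side is finite if $\mathbb E|Y_H|^p<\infty$ for some $p>1$.*

### 3.2 One Lemma for Both Guarantees

In both models, the original and perturbed CDFs are averages of the same quantity, the first without a weight and the second with one. This is all the structure we need.

**Lemma 3.3 (Guarantee under Reweighting).** *Let $L\ge0$ have mean one. Let $G$ and $\widetilde G$ be CDFs such that, for each $r$, some random variable $h_r\in[0,1]$ satisfies*

$$G(r)=\mathbb E[h_r],\qquad \widetilde G(r)=\mathbb E[Lh_r].\tag{9}$$

*Let $Y$ have CDF $G$. Then*

$$W_1(G,\widetilde G)\ \le\ \int_{\mathbb R}B_L(G(r))\,dr\ \le\ 2\,\|Y\|_p\,\|L-1\|_{p'}.\tag{10}$$

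*The first inequality needs no further assumption. The second holds for all $p,p'\in[1,\infty]$ with $1/p+1/p'=1$ for which both norms are finite.*

Theorem 3.1 uses $p=1$, and Theorem 3.2 uses $p>1$. Appendix B proves the lemma and both theorems in full.

## 4 Evaluation of the Proof

**Comparison.** The only earlier proof of the two theorems that we know is Appendix C of [1]. Table 1 shows what replaces each of its parts.

Table 1: The two proofs. Equation numbers in the middle column refer to [1].

| Assertion | Proof in [1] | Proof here |
|---|---|---|
| Binary bound | Two linear programs, solved by sorting and repeated exchange with a fractional last level (Eqs. 23–38) | Eq. 12 and the formula for $L$ |
| Binary finiteness | An estimate over all feasible points of the programs, then tail integrals (Eqs. 39–42) | Eqs. 13–14 |
| Gaussian bound | The Lipschitz property of $\Phi^{-1}(G_H(r))$ in $H$, quoted from [16] (Eqs. 43–50) | Eq. 12 again and one substitution |
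| Gaussian finiteness | Asymptotics of $\log\Phi$, an auxiliary exponent, an unspecified constant, Markov's inequality, and three ranges of integration (Eqs. 51–62) | Eqs. 13–14 again |

One could shorten the first row by quoting an existing RS certificate, as [1] does in the third. That would move the work elsewhere and leave both finiteness arguments in place. Eq. 12 proves the required comparison directly, whether or not $L$ has atoms.

**Explicit constants.** The integral in Eq. 10 is unchanged when $Y$ is translated, and the proof of the second inequality applies to any CDF. If $Y$ has finite variance, centering it and taking $p=2$ therefore gives

$$\int_{\mathbb R}B_L(G(r))\,dr\le2\sqrt{\operatorname{Var}Y\cdot\operatorname{Var}L}.\tag{11}$$

The formulas for $L$ in Appendix B give $\operatorname{Var}L=\big(\tfrac{\beta^2}{1-\beta}+\tfrac{(1-\beta)^2}{\beta}\big)^m-1$ for Theorem 3.1 and $\operatorname{Var}L=e^{\eta^2/\sigma^2}-1$ for Theorem 3.2.

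## 5 Conclusion and Outlook

Both guarantees of [1], including their finiteness claims, are cases of one elementary lemma on reweighted distributions. The lemma applies to any smoothing scheme in which the perturbed law has a density with respect to the original one. Certifying another such scheme requires only the distribution of that density.

## A Related Work

Our argument draws on three lines of work. None of their results is assumed in Appendix B.

### A.1 Certificates for a Single Probability

The comparison in Step 1 of our proof is due to Neyman and Pearson [10]. It was applied to Gaussian smoothing in [2], to discrete smoothing in [7], and to combined discrete and Gaussian noise in [3]. Other proofs of the Gaussian case use a gradient bound [13] or a reduction to one dimension [8].

The inequality in Eq. 12 is the weak duality bound used in [4; 18]. Taking the multiplier to be a quantile is the choice made in the Rockafellar–Uryasev formula for conditional value-at-risk [12]. We claim no novelty for this step.

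### A.2 Certificates for Distributions

Applying the comparison at each level of a CDF appears in [6] for Gaussian noise and in [17] for binary noise. Both treat bounded scores, for which finiteness is automatic. The use of $W_1$ between smoothed CDFs comes from [16], which bounds its rate of change under Gaussian smoothing. Theorems 3.1 and 3.2, and the quantile formulation in Eq. 5, are taken from [1].

### A.3 Distorted Distributions and Risk Measures

The functions $\underline T\circ G$ and $\overline T\circ G$ are distortions of $G$ in the actuarial sense. In the Gaussian case they are Wang transforms [15]. Bounding a quantile-weighted mean by Hölder's inequality is standard for spectral risk measures; see [11, Theorem 11]. The first inequality in Eq. 14 is a one-dimensional form of the bound on $W_1$ by weighted total variation [14, Chapter 6]. Our contribution is to apply these ideas to the certificate itself, so that both theorems of [1] reduce to Lemma 3.3.

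## B Proof Details of Theoretical Results

### B.1 Proof of Lemma 3.3

Write $q=q_L$. This function is nondecreasing and distributed as $L$, so $\int_0^1q(t)\,dt=1$.

**Step 1: the guarantee.** Fix $r$ and put $v=G(r)$. We claim that $\underline T(v)\le\widetilde G(r)\le\overline T(v)$. If $v\in\{0,1\}$, then $h_r=v$ almost surely and all three terms equal $v$. Otherwise let $\lambda=q(1-v)$ and write $x_+=\max\{x,0\}$. Since $0\le h_r\le1$,

$$\mathbb E[(L-\lambda)h_r]\ \le\ \mathbb E(L-\lambda)_+=\int_0^1(q(t)-\lambda)_+\,dt=\int_{1-v}^1(q(t)-\lambda)\,dt.\tag{12}$$

Adding $\lambda v$ gives $\widetilde G(r)\le\overline T(v)$. The same argument for $1-h_r$, whose mean is $1-v$, gives $1-\widetilde G(r)\le\overline T(1-v)=1-\underline T(v)$. This proves the claim.

Hence $|\widetilde G(r)-G(r)|\le B_L(G(r))$. Integrating over $r$ and using Eq. 3 gives the first inequality.

**Step 2: its size.** Let $w(t):=q(1-t)-q(t)$. Since $q$ is nondecreasing with mean one, $\underline T(v)\le v\le\overline T(v)$. The two terms defining $B_L(v)$ are thus nonnegative, so their maximum is at most their sum, which is $\int_0^vw(t)\,dt$. By Eq. 2 and $\int_0^1w(t)\,dt=0$,

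$$B_L(G(r))\le\int_0^{G(r)}w(t)\,dt=\int_0^1w(t)\,\big[\mathbf 1\{q_Y(t)\le r\}-\mathbf 1\{0\le r\}\big]\,dt.\tag{13}$$

As a function of $r$, the bracket has absolute value one on an interval of length $|q_Y(t)|$ and vanishes elsewhere. Tonelli's theorem and Hölder's inequality give

$$\int_{\mathbb R}B_L(G(r))\,dr\le\int_0^1|q_Y(t)|\,|w(t)|\,dt\le\|Y\|_p\,\|w\|_{p'}.\tag{14}$$

Finally, $\|w\|_{p'}\le2\|L-1\|_{p'}$, because $w$ is the difference of $q(1-t)-1$ and $q(t)-1$, each distributed as $L-1$. ∎

### B.2 Proof of Theorem 3.1

Take $h_r=F_{H\oplus z}(r)$ and $L=\pi(z\oplus\delta)/\pi(z)$. The substitution $z\mapsto z\oplus\delta$ shows that $\mathbb EL=1$ and that Eq. 9 holds with $G=G_H$ and $\widetilde G=G_{H\oplus\delta}$.

Each of the $m$ coordinates with $\delta_i=1$ contributes to $L$ the factor $\beta/(1-\beta)$ if $z_i=0$, and its reciprocal if $z_i=1$. Thus $L=(\beta/(1-\beta))^{m-2K}$, where $K=\sum_{i:\delta_i=1}z_i\sim\mathrm{Binomial}(m,\beta)$.

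Lemma 3.3 now gives Eq. 6. Since $L$ is bounded, the choice $(p,p')=(1,\infty)$ gives finiteness whenever $\mathbb E|Y_H|<\infty$. ∎

### B.3 Proof of Theorem 3.2

Fix $\delta$ and put $a=\|\delta\|_2/\sigma$. Take $h_r=F_{H+z}(r)$ and

$$L=\pi(z-\delta)/\pi(z)=\exp\big(\langle z,\delta\rangle/\sigma^2-a^2/2\big).$$

The substitution $z\mapsto z+\delta$ shows that $\mathbb EL=1$ and that Eq. 9 holds with $G=G_H$ and $\widetilde G=G_{H+\delta}$.

Since $\langle z,\delta\rangle/\sigma^2\sim\mathcal N(0,a^2)$, we have $q_L(\Phi(x))=e^{ax-a^2/2}=\phi(x-a)/\phi(x)$. Substituting $t=\Phi(x)$ in Eq. 5 gives, for $0<v<1$,

$$\underline T(v)=\Phi(\Phi^{-1}(v)-a),\qquad\overline T(v)=1-\underline T(1-v)=\Phi(\Phi^{-1}(v)+a).\tag{15}$$

Also $B_L(0)=B_L(1)=0$, so $B_L=B_a$. By Eq. 7, $B_a$ is nondecreasing in $a$, and Lemma 3.3 gives Eq. 8.

For finiteness, choose $\delta$ with $\|\delta\|_2=\eta$, so that $B_L=B_{\eta/\sigma}$. If $p>1$, then $p'<\infty$ and $\mathbb EL^{p'}=e^{p'(p'-1)a^2/2}<\infty$. The right side of Eq. 10 is therefore finite whenever $\mathbb E|Y_H|^p<\infty$. ∎
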